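\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\BC}{\mathbb C}
\newcommand{\ur}{\underline{\mathbf R}}
\newcommand{\cH}{\mathcal H}
\newcommand{\ot}{\otimes}
\newcommand{\degen}{\trianglerighteq}

\begin{document}

\title[An infinite staircase of border ranks]{An infinite staircase of border ranks for
reduced $m\times 2$ by $2\times 2$ matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be any linear space of complex $m\times 2$ matrices. We determine the border rank of
multiplying an element of $X$ by a $2\times 2$ matrix up to an additive error $O(m^{3/4})$, and
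up to an additive constant when the Kronecker indices of $X$ are bounded. The main term is the
largest of infinitely many flattening bounds, none of which can be omitted. For general $X$ the
main term per row, as a function of $\dim X/m$, is a staircase with infinitely many flat steps.
\end{abstract}

\maketitle

\section{Introduction}

Border rank entered the study of matrix multiplication through a product in which one entry of
the left factor is zero. This article asks how much is saved when the left factor satisfies an
arbitrary system of linear conditions. For $m\times 2$ by $2\times 2$ products we answer the
question to leading order, with matching lower bounds and algorithms. The algorithms are built
from lines on quadric surfaces and involve no computer search.

Figure \ref{stairs} shows the answer for general linear conditions. For example, the first $2m/5$
conditions lower the border rank from $3m+O(1)$ to $12m/5+O(1)$, while the next $m/10$ conditions
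together save only a bounded number of multiplications. Then the savings resume. As
$m\to\infty$ the number of such alternations is unbounded.

\begin{figure}[htb]
\begin{tikzpicture}[x=9.5cm,y=4.6cm]
\draw[->] (1,2)--(2.05,2) node[right]{$\alpha$};
\draw[->] (1,2)--(1,3.08) node[above]{$f(\alpha)$};
\draw[thick] (2,3)--(1.6,2.4)--(1.5,2.4)--(1.3889,2.2222)--(1.3333,2.2222)
 --(1.2857,2.1429)--(1.25,2.1429)--(1.225,2.1)--(1.2,2.1)--(1.1852,2.0741)
 --(1.1667,2.0741)--(1.1571,2.0571)--(1.1429,2.0571);
\draw[thick,dotted] (1.1429,2.0571)--(1.1,2.031)--(1.05,2.009)--(1,2);
\foreach \x/\t in {1/1,1.3333/{\frac43},1.5/{\frac32},1.6/{\frac85},2/2}
 \draw (\x,2.012)--(\x,1.988) node[below]{$\t$};
\foreach \y/\t in {2/2,2.2222/{\frac{20}9},2.4/{\frac{12}5},3/3}
 \draw (1.006,\y)--(0.994,\y) node[left]{$\t$};
\end{tikzpicture}
\caption{Border rank per row, as $m\to\infty$, when the left factor ranges over a general space
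of dimension $\alpha m$ (Corollary \ref{staircase}).}\label{stairs}
\end{figure}

Recall that the \emph{border rank} $\ur(T)$ of a tensor $T$ is the least $r$ for which $T$ is a
limit of sums of $r$ decomposable tensors. Bini, Capovani, Lotti and Romani \cite{BCLR} showed that
five multiplications suffice, in this sense, for a $2\times2$ product with one zero entry. Longer
products were treated by Alekseev and Smirnov \cite{AS} and by Smirnov \cite{Sm}. Landsberg and
Ryder \cite{LR} studied these algorithms through the tensors $T_{BCLRS,m}$, in which an $m\times 2$
matrix with one zero entry is multiplied by a $2\times 2$ matrix. They proved
$\ur(T_{BCLRS,m})\ge 3m-2$ with Strassen's equations \cite{St}, and they found lines, a conic and a
quadric surface in the limit configurations for $m=2,3$. Several other zero patterns with $m=3$
were computed numerically in \cite{BDHM}.

Restriction to a subspace is also the basic step of the border substitution method. Landsberg and
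Micha{\l}ek \cite{LM1,LM2} use symmetry to pass to coordinate subspaces, which they bound by Koszul
flattenings \cite{LO2}. If the right factor is a single column, the restricted product is a pencil
of matrices, whose rank and border rank are classical \cite{Ja,Bi}. We treat the case of two
columns, for which we know of no earlier asymptotically sharp bounds covering arbitrary subspaces.

The tensors are introduced in \S\ref{tensors}. In \S\ref{bounds} we state the main result, Theorem
\ref{main}, evaluate it in three cases, and prove the lower bound. Sections
\ref{line}--\ref{rulings} contain the geometry behind the algorithms, and \S\ref{chains} a
combinatorial lemma. The upper bound is proved in \S\ref{algorithm}, and \S\ref{remarks} discusses
the error term.

\subsection*{Notation}
Everything is over $\BC$. We write $\BC[v]_{<d}$ and $\BC[v]_{\le d}$ for the polynomials of degree
less than $d$ and at most $d$, and $\BC^m[v]$ for polynomials with coefficients in $\BC^m$. Angle
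brackets denote linear span, and $t_+=\max\{t,0\}$. The columns of $x\in\BC^{m\times 2}$ are
$x_1,x_2$. The entry of $y\in \BC^{2\times 2}$ in row $i$ and column $j$ is $y^i_j$.

\section{Reduced matrix multiplication and Hankel blocks}\label{tensors}

For a subspace $X\subset\BC^{m\times 2}$, let $T_X\in X^*\ot\BC^4\ot\BC^{2m}$ be the tensor of
\[
X\times\BC^{2\times 2}\to\BC^{m\times 2},\qquad (x,y)\mapsto xy .
\]
The full space gives $M_{\langle m,2,2\rangle}$, and a coordinate hyperplane gives $T_{BCLRS,m}$.
We call $X$ \emph{concise} if the columns of its elements span $\BC^m$. This can always be arranged
by a change of basis in $\BC^m$ followed by deleting zero rows. We write $X\oplus X'$ for the space
of matrices obtained by stacking an element of $X$ on an element of $X'$.

Let $\cH_k$ be the $(k+1)$-dimensional space of $k\times2$ Hankel matrices, with rows
$(\xi_i,\xi_{i+1})$, $0\le i<k$. Thus $\cH_1$ is an unconstrained row. The maps $x\mapsto x_1$ and
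$x\mapsto x_2$ form a pencil $X\to\BC^m$. By Kronecker's normal form \cite[Ch.~XII]{Ga}, after a
change of basis in $\BC^m$,
\begin{equation}\label{kron}
X=\cH_{k_1}\oplus\cdots\oplus\cH_{k_a}\oplus X_0,\qquad k_1\ge\cdots\ge k_a\ge1,
\end{equation}
where $x\mapsto x_1+vx_2$ is injective on $X_0$ for general $v\in\BC$. In particular $\dim X_0$ is
at most the number of rows of $X_0$. We call the $k_i$ the \emph{Kronecker indices} of $X$, and put
$k(X)=k_1$, or $k(X)=0$ if $a=0$.

Identify $x$ with $x(v)=x_1+vx_2\in\BC^m[v]$, and for $d\ge1$ set
\[
\delta_d(X)=\dim\,(X+vX+\cdots+v^{d-1}X).
\]
This is the rank of the multiplication map $X\ot\BC[v]_{<d}\to\BC^m[v]$, and it is additive under
$\oplus$. For $X_0$ the map is injective. For $\cH_k$ its kernel consists of the tuples
$(g_0,\dots,g_k)$ in $\BC[v]_{<d}$ with $g_i=-vg_{i+1}$, so it has dimension $(d-k)_+$. Hence
\begin{equation}\label{delta}
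\delta_d(X)=d\dim X-\sum_{i=1}^a(d-k_i)_+ .
\end{equation}

\section{Border rank bounds for the tensors $T_X$}\label{bounds}

For concise $X\subset\BC^{m\times2}$ put
\[
\rho_0(X)=2m,\qquad \rho_d(X)=\frac{2(d+2)}{d(d+3)}\,\delta_d(X)\quad(d\ge1),\qquad
\rho(X)=\max_{d\ge0}\rho_d(X).
\]
The maximum exists, since $\delta_d(X)\le(d+1)m$ gives $\limsup_d\rho_d(X)\le 2m$.

\begin{theorem}\label{main}
For every concise subspace $X\subset\BC^{m\times 2}$,
\[
\rho(X)\ \le\ \ur(T_X)\ \le\ \rho(X)+29\min\{k(X)^3,\ m^{3/4}\}.
\]
In particular, $\ur(T_{X^{\oplus N}})=N\rho(X)+O(1)$ for fixed $X$ and $N\to\infty$.
\end{theorem}

We first evaluate $\rho$ for zero patterns, for Hankel blocks and for general subspaces.

\begin{corollary}\label{zeros}
If $X\subset\BC^{m\times 2}$ is defined by the vanishing of $j$ entries in distinct rows, then
\[
0\le\ur(T_X)-\max\{2m,\ 3m-\tfrac32j\}\le29 .
\]
\end{corollary}

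\begin{proof}
Here $k(X)\le1$ and $\delta_d=dm+m-j$. So $\rho_d-2m=2(2m-2j-dj)/(d(d+3))$ for $d\ge1$, and this
decreases with $d$ as long as it is positive, and stays nonpositive afterwards.
\end{proof}

\begin{corollary}\label{hankel}
If $X=\cH_k^{\oplus a}$, then
\[
0\le\ur(T_X)-\frac{2(k+1)(k+2)}{k+3}\,a\le29k^3 .
\]
\end{corollary}

\begin{proof}
For $1\le d\le k$ we have $\rho_d=2a(k+1)\frac{d+2}{d+3}$, which increases with $d$. For $d\ge k$
we have $\rho_d=ak\big(2+\frac4{d(d+3)}\big)$, which decreases and exceeds $\rho_0$. So
$\rho=\rho_k$.
\end{proof}

Define $f$ on $(1,2]$ by the following rule, for $d=1,2,\dots$:
\[
f(\alpha)=
\begin{cases}
2+\dfrac{4}{(d+1)(d+4)} & \text{if }\ \dfrac{d+2}{d+1}\le\alpha\le\dfrac{(d+3)^2}{(d+1)(d+4)},\\[3ex]
\dfrac{2(d+2)}{d+3}\,\alpha & \text{if }\ \dfrac{(d+3)^2}{(d+1)(d+4)}\le\alpha\le\dfrac{d+1}{d}.
\end{cases}
\]
The two intervals have lengths $\frac1{(d+1)(d+4)}$ and $\frac4{d(d+1)(d+4)}$.

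\begin{corollary}\label{staircase}
Let $m<n\le2m$, and let $X$ lie in a suitable dense open subset of the Grassmannian of
$n$-dimensional subspaces of $\BC^{m\times2}$. Then
\[
0\le\ur(T_X)-m\,f(n/m)\le29\min\Big\{\Big\lceil\frac m{n-m}\Big\rceil^3,\ m^{3/4}\Big\}.
\]
\end{corollary}

\begin{proof}
Always $\delta_d\le\min\{dn,(d+1)m\}$. By \eqref{delta}, equality holds for a sum of $n-m$ Hankel
blocks whose sizes add up to $m$ and differ by at most one. Put $k=\lceil m/(n-m)\rceil$. By
semicontinuity, a general $X$ has equality for $d\le k$. Then
$X\cdot\BC[v]_{<k}=\BC^m[v]_{\le k}$, so $X$ is concise and equality holds for all $d$. Moreover
$k(X)\le k$, because $\delta_k(\cH_l)<(k+1)l$ when $l>k$.

Suppose $\alpha=n/m$ lies in $[\frac{d+2}{d+1},\frac{d+1}d]$. For $1\le e\le d$ the number
$\rho_e/m=2\alpha\frac{e+2}{e+3}$ increases with $e$. For $e\ge d+1$ the number
$\rho_e/m=2+\frac4{e(e+3)}$ decreases and exceeds $2$. Hence
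$\rho=\max\{\rho_d,\rho_{d+1}\}=mf(\alpha)$.
\end{proof}

In the interior of the $d$-th rising segment of $f$, only $\rho_d$ attains the maximum. Only
$\rho_0$ does so when $j>2m/3$ in Corollary \ref{zeros}. So no term in the definition of $\rho$ is
redundant.

We now prove the lower bound. It uses only three of the four variables in $y$.

\begin{proposition}\label{lower}
If $X$ is concise, then $\ur(T_X)\ge\rho(X)$. The same bound holds when $y$ is restricted to
symmetric matrices.
\end{proposition}

\begin{proof}
Right multiplication by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ exchanges
symmetric and traceless matrices, so it suffices to treat traceless $y$. The products $xy$ then
still span $C=\BC^{m\times2}$, which gives the bound $\rho_0$.

Let $Y=\langle1,\,v+w,\,vw\rangle\subset\BC[v,w]$, and identify $C$ with $\BC^m[w]_{\le1}$. Write
$\eta\in Y$ as $\eta_0(w)+v\eta_1(w)$ and put
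\[
t_X(\eta,x)=\eta_0(w)\,x_2-\eta_1(w)\,x_1\in C .
\]
For $\eta=\alpha+\beta(v+w)+\gamma vw$, this is $xy$ with
$y=\left(\begin{smallmatrix}-\beta&-\gamma\\ \alpha&\beta\end{smallmatrix}\right)$. So $t_X$ is the
restriction of $T_X$ to traceless $y$.

Fix $d\ge1$. To any bilinear map $t:Y\times X\to C$ attach the linear map
\begin{align*}
F_d(t):\ \Lambda^2Y\ot S^{d-1}Y\ot X&\to S^dY\ot C,\\
(\eta\wedge\eta')\ot g\ot x&\mapsto g\eta'\ot t(\eta,x)-g\eta\ot t(\eta',x).
\end{align*}
It depends linearly on $t$. Suppose $t(\eta,x)=\theta(\eta)\psi(x)c$ has rank one. Then the image
lies in $I\ot c$, where $I\subset S^dY$ is the hyperplane of forms vanishing at $\theta\in Y^*$. It
has dimension $\binom{d+2}2-1=d(d+3)/2$. Matrix rank is subadditive and cannot increase in a limit,
so for every $t$,
\begin{equation}\label{flat}
\operatorname{rank}F_d(t)\le\frac{d(d+3)}2\,\ur(t).
\end{equation}

Compose $F_d(t_X)$ with the multiplication map $S^dY\ot C\to\BC^m[v,w]$. Expanding gives
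\[
\eta'\,t_X(\eta,x)-\eta\,t_X(\eta',x)=(\eta_0\eta_1'-\eta_1\eta_0')\,x(v).
\]
On the three pairs of basis vectors of $Y$, the first factor on the right equals $1$, $w$ and
$w^2$. So the image of the composite is $X\cdot Y_{d-1}\cdot\BC[w]_{\le2}$. Here $Y_{d-1}$, the
image of $S^{d-1}Y$, is the space of symmetric polynomials of degree less than $d$ in each of
$v,w$.

The sum $Y_{d-1}+wY_{d-1}$ is direct: if $g+wg'=0$, then $g+vg'=0$ by symmetry, so $g=g'=0$. Its
dimension is therefore $d(d+1)$, and it must be all of $\BC[v]_{<d}\ot\BC[w]_{\le d}$. Thus the
image of the composite is
\[
(X\cdot\BC[v]_{<d})\ot\BC[w]_{\le d+1},
\]
of dimension $(d+2)\delta_d(X)$. Now \eqref{flat} gives $\ur(t_X)\ge\rho_d(X)$.
\end{proof}

\begin{remark}
The maps $F_d$ are instances of the Young flattenings of Landsberg and Ottaviani \cite{LO1}, and
they are closely related to the Hilbert function tests of border apolarity \cite{BB,CHL}. The map
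$F_1$ is the Koszul form of Strassen's equations \cite{St,LO2}. Zero patterns need only $d\le1$.
Other subspaces need every $d$.
\end{remark}

\section{What else can be computed on a line?}\label{line}

From now on a tensor is regarded as a matrix $S$ of linear forms in the four variables $y^i_j$. For
$T_X$, the rows correspond to coordinates on $X$ and the columns to entries of $xy$. We write
$S\oplus S'$ for the block diagonal matrix \emph{in the same four variables}, so that
$T_{X\oplus X'}=T_X\oplus T_{X'}$.

Write $S\degen S'$ if $S'$ is a limit of matrices $GSG'$ with $G,G'$ constant. This relation is
transitive and compatible with $\oplus$, and it implies $\ur(S)\ge\ur(S')$. Scaling away an
off-diagonal block gives the following standard fact:
\begin{equation}\label{split}
\parbox{0.85\textwidth}{if $S:P\to P'$ maps a subspace $P_0$ into a subspace $P_0'$ for all $y$,
then $S\degen S_0\oplus\bar S$, where $S_0:P_0\to P_0'$ and $\bar S:P/P_0\to P'/P_0'$ are the
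induced maps.}
\end{equation}

By a \emph{line} we mean a polynomial $\ell(w)=\ell_0+\ell_1w$ whose coefficients are linear forms
in $y$. The name of its variable does not matter. Let $Z(\ell)$ be the $1\times2$ matrix
$(\ell_0\ \ \ell_1)$. For $l\ge0$, let
\[
L_l(\ell):\BC[w]_{<l}\to\BC[w]_{\le l}
\]
be multiplication by $\ell$. We call $L_l(\ell)$ the \emph{pencil of size $l$} on $\ell$.

Encode $y$ by the polynomial
\[
y(v,w)=y_1(v)+w\,y_2(v),\qquad y_j(v)=y^1_j+v\,y^2_j .
\]
The lines $y(\lambda,\cdot)$ and $y(\cdot,\mu)$ belong to the two rulings of the quadric surface of
rank one linear forms. They underlie the $(\beta,\omega)$-lines and $(\beta,\nu^*)$-lines of
\cite{LR}. For $X=\langle(1,\lambda)\rangle$ we have $T_X=Z(y(\lambda,\cdot))$, which we call a
\emph{half row}. For $X=\cH_k$, the tensor $T_X$ is the $(k+1)\times2k$ matrix
\[
H_k(y)=\big(L_k(y_1)\ \ L_k(y_2)\big).
\]

\begin{lemma}\label{square}
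Let $X$ have at most $j$ rows and dimension at most $j$, and let $S$ be any matrix of linear forms.
If $\ur\big(S\oplus\bigoplus_{i=1}^jZ(y(\lambda_i,\cdot))\big)\le r$ for all distinct
$\lambda_1,\dots,\lambda_j$, then $\ur(S\oplus T_X)\le r$. In particular $\ur(T_X)\le2j$.
\end{lemma}

\begin{proof}
After padding with zeros, $T_X$ is the tensor of $(\xi,y)\mapsto(G_1\xi\ \ G_2\xi)\,y$ for two
$j\times j$ matrices $G_1,G_2$. A dense set of such pairs can be brought to the form
$(\mathrm{Id},\operatorname{diag}(\lambda_1,\dots,\lambda_j))$, with distinct $\lambda_i$, by
changes of bases. For these pairs the tensor is a sum of $j$ half rows.
\end{proof}

A half row costs two multiplications, and a pencil of size $l\ge1$ on the same line costs $l+1$.
Together they cost one less than the sum. This is a classical property of singular pencils
(compare \cite{Bi}), of the same kind as Sch\"onhage's saving for direct sums \cite{Sc}.

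\begin{lemma}\label{oneline}
For every line $\ell$ and every $l\ge0$, we have $\ur(Z(\ell)\oplus L_l(\ell))\le l+2$.
\end{lemma}

\begin{proof}
Multiplication by $\ell$ on $\BC[w]/(w^{l+2}-1)$ is diagonal in a basis independent of $y$, so it
has rank at most $l+2$. It maps $\BC[w]_{<l}$ to $\BC[w]_{\le l}$ by $L_l(\ell)$. The map induced on
the quotients, $\langle w^l,w^{l+1}\rangle\to\langle w^{l+1}\rangle$, is $(\ell_1\ \ \ell_0)$.
Apply \eqref{split}.
\end{proof}

\section{On the geometry of the quadric surface}\label{quadric}

We next turn pencils into Hankel blocks. The two statements below remain valid after any linear
substitution in the variables $y^i_j$. Let
\[
Q_{p,q}:\BC[v]_{<p}\ot\BC[w]_{<q}\to\BC[v]_{\le p}\ot\BC[w]_{\le q}
\]
be multiplication by $y(v,w)$. Geometrically, sections of $\mathcal O(p-1,q-1)$ on the quadric are
multiplied by linear forms.

\begin{lemma}\label{moves}
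Let $k,p,q\ge1$ and $l\ge0$.
\begin{enumerate}
\item[(i)] For distinct $\mu_1,\dots,\mu_{l+2}$, we have
$\bigoplus_iL_k(y(\cdot,\mu_i))\degen H_k(y)\oplus Q_{k,l}$.
\item[(ii)] For any $\lambda$ and $\mu$, we have
\[
Q_{p,q}\degen Q_{p-1,q}\oplus L_q(y(\lambda,\cdot)),\qquad
Q_{p,q}\degen Q_{p,q-1}\oplus L_p(y(\cdot,\mu)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $R=\BC[w]/\prod_i(w-\mu_i)$ and $\sigma=\sum_i\mu_i$. By the Chinese remainder theorem, the
left side is multiplication by $y(v,w)$ from $\BC[v]_{<k}\ot R$ to $\BC[v]_{\le k}\ot R$. On the
subspaces $\BC[v]_{<k}\ot\BC[w]_{<l}$ and $\BC[v]_{\le k}\ot\BC[w]_{\le l}$ it restricts to
$Q_{k,l}$. In $R$ we have $w^{l+2}\equiv\sigma w^{l+1}$ modulo $\BC[w]_{\le l}$. So the map on the
quotients is
\[
gw^l+g'w^{l+1}\mapsto\big(y_1g'+y_2(g+\sigma g')\big)w^{l+1},\qquad g,g'\in\BC[v]_{<k}.
\]
In the coordinates $(g',g+\sigma g')$ this is $H_k(y)$. Apply \eqref{split}.

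(ii) On the multiples of $v-\lambda$ in its source and target, $Q_{p,q}$ restricts to $Q_{p-1,q}$.
Evaluation at $v=\lambda$ identifies the quotient map with $L_q(y(\lambda,\cdot))$. Apply
\eqref{split}. For the second statement exchange $v$ and $w$.
\end{proof}

A \emph{chain} with \emph{top} $l_0$ is a sequence of integers
$\Gamma=(l_0>l_1>\cdots>l_h>l_{h+1}=0)$, where $h\ge0$. Write $|\Gamma|=h$.

\begin{proposition}\label{chainmove}
Let $\Gamma$ be a chain. The sum of $l_1+2$ pencils of size $l_0$, on lines $y(\cdot,\mu)$ with
distinct $\mu$, degenerates to the sum of $H_{l_0}(y)$ and, for each $1\le i\le h$, of
$l_{i-1}-l_{i+1}$ pencils of size $l_i$. The pencils of size $l_i$ may be placed on any lines
$y(\lambda,\cdot)$ if $i$ is odd, and on any lines $y(\cdot,\mu)$ if $i$ is even.
\end{proposition}

\begin{proof}
Lemma \ref{moves}(i) gives $H_{l_0}(y)\oplus Q_{l_0,l_1}$. For $i=1,\dots,h$ in turn, the remaining
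$Q$ has indices $l_{i-1}$ and $l_i$, with $l_{i-1}$ first if $i$ is odd and second if $i$ is even.
Lower the index $l_{i-1}$ to $l_{i+1}$ by Lemma \ref{moves}(ii). Each of these $l_{i-1}-l_{i+1}$
steps splits off a pencil of size $l_i$.
\end{proof}

\begin{example}\label{twosided}
The transpose of $y$ is encoded by $y^T(v,w)=y(w,v)$. We claim
\begin{align*}
\ur\big(H_k(y)^{\oplus2}\oplus H_k(y^T)^{\oplus(k+1)}\big)&=2(k+1)(k+2),\\
\ur\big(H_2(y)\oplus H_2(y^T)\oplus H_1(y)\big)&=12 .
\end{align*}
The lower bounds are Proposition \ref{lower} for symmetric $y$, with $d=k$ and $d=1$. For the upper
bounds, writing $\xi_i=\sum_{e=0}^k\zeta_e\lambda_e^i$ shows that $H_k(y)$ is a restriction of any
$k+1$ half rows with distinct $\lambda_e$.

In the first case attach a pencil of size $k$ to each of $2k+2$ half rows, by Lemma \ref{oneline}.
Since $y(\lambda,\cdot)=y^T(\cdot,\lambda)$, the chain $(k,0)$ turns each pair of these pencils into
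$H_k(y^T)$. In the second case attach a pencil of size two to each of three half rows. The chain
$(2,1,0)$ turns these pencils into $H_2(y^T)$ and two pencils of size one, and the latter give
$H_1(y)$. The second example is the model for the corner $(\frac85,\frac{12}5)$ in Figure
\ref{stairs}.
\end{example}

\section{Exchanging the two rulings}\label{rulings}

The transposes in Example \ref{twosided} occur because half rows lie in one ruling, whereas a Hankel
block needs pencils from the other. We remove them by letting the quadric move. The tool is
evaluation and interpolation, as in Toom's method for multiplication \cite{To}.

\begin{lemma}\label{interp}
Let $S(\tau):P\to P'$ be a matrix of linear forms in $y$ whose coefficients are polynomials of degree
at most $D$ in $\tau$. For distinct $\tau_1,\dots,\tau_{N+D}$ and arbitrary
$\sigma_1,\dots,\sigma_N$,
\[
\bigoplus_{i=1}^{N+D}S(\tau_i)\ \degen\ \bigoplus_{i=1}^NS(\sigma_i).
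\]
\end{lemma}

\begin{proof}
By continuity we may assume that the $\sigma_i$ are distinct. Given $p_1,\dots,p_N\in P$, let
$p(\tau)$ be the $P$-valued polynomial of degree less than $N$ with $p(\sigma_i)=p_i$. Then
$S(\tau)p(\tau)$ has degree less than $N+D$. Its values at the $\sigma_i$ are therefore fixed
linear combinations of its values at the $\tau_i$. Both interpolation maps are independent of $y$.
\end{proof}

Consider the family of substitutions
\[
y^{(s)}(v,w)=\frac{1+s}2\,y(v,w)+\frac{1-s}2\,y(w,v),\qquad s\in\BC .
\]
It satisfies $y^{(1)}=y$ and $y^{(-s)}(v,w)=y^{(s)}(w,v)$. Given $k\ge1$ and $\epsilon\ne0$, define
a one parameter family of lines by
\begin{equation}\label{family}
\ell_\tau=y^{(s(\tau))}(\tau,\cdot),\qquad s(\tau)=1+\epsilon\tau^{k+1}.
\end{equation}
It has three properties.
\begin{enumerate}
\item[(a)] The line $\ell_\tau$ has degree at most $k+2$ in $\tau$, and so does each pencil
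$L_l(\ell_\tau)$.
\item[(b)] Let $s\ne\pm1$. There are $k+1$ distinct $\tau$ with $s(\tau)=s$, and for these
$\ell_\tau=y^{(s)}(\tau,\cdot)$. There are $k+1$ distinct $\tau$ with $s(\tau)=-s$, and for these
$\ell_\tau=y^{(s)}(\cdot,\tau)$.
\item[(c)] For fixed $\tau$, we have $\ell_\tau\to y(\tau,\cdot)$ as $\epsilon\to0$.
\end{enumerate}
So a single rational family of lines contains $k+1$ lines from each ruling of a general one of our
quadrics. By (a) and Lemma \ref{interp}, any number of pencils of one size, with distinct
parameters, can be moved freely within this family at a total loss of $k+2$ of them.

\section{Choosing the chains}\label{chains}

Fix $k\ge1$. For a chain $\Gamma$ with top at most $k$, let $c^\Gamma\in\mathbb Z^k$ record the net
number of pencils of each size consumed in Proposition \ref{chainmove}:
\[
c^\Gamma_{l_0}=l_1+2,\qquad c^\Gamma_{l_i}=-(l_{i-1}-l_{i+1})\quad(1\le i\le h),
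\]
and all other entries are zero. The negative entries telescope, so $\sum_l|c_l^\Gamma|\le3k$.

The link with the lower bound is the function
\[
\varphi_l(d)=\begin{cases}d(d+2-l)&\text{if }0\le d\le l,\\ 2l&\text{if }d\ge l.\end{cases}
\]
By \eqref{delta}, for $d\ge1$,
\begin{equation}\label{phi}
\varphi_l(d)=(d+2)\,\delta_d(\cH_l)-d(d+3)\,l .
\end{equation}
On the other hand,
\begin{equation}\label{chord}
\sum_lc_l^\Gamma\min\{l,d\}=\varphi_{l_0}(d)\qquad\text{if $d\in\Gamma$ or $d\ge l_0$.}
\end{equation}
Indeed, both sides vanish at $d=0$ and are constant for $d\ge l_0$. On $[l_{i+1},l_i]$ the left
side is linear with slope
$c^\Gamma_{l_0}+\cdots+c^\Gamma_{l_i}=l_i+l_{i+1}+2-l_0$, which is the slope of the chord of
$\varphi_{l_0}$ over that interval.

\begin{lemma}\label{lp}
Let $a_1,\dots,a_k$ and $j$ be nonnegative integers such that
\begin{equation}\label{cond}
\sum_{l=1}^ka_l\,\varphi_l(d)\le jd\qquad\text{for }1\le d\le k .
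\end{equation}
Then there are real weights $t_\Gamma\ge0$ on the chains with top at most $k$, at most $2k$ of them
nonzero, such that the chains with top $l$ have total weight $a_l$ and the vector
$c=\sum_\Gamma t_\Gamma c^\Gamma$ satisfies
\[
c_l\ge0\ \text{ for all }l,\qquad\sum_lc_l\le j,\qquad\sum_ll\,c_l=2\sum_ll\,a_l .
\]
\end{lemma}

\begin{proof}
Consider the pairs $(t,c)$ with nonnegative entries such that the chains with top $l$ have total
weight $a_l$ and $c=\sum t_\Gamma c^\Gamma$. They form a polytope, which is nonempty because all the
weight may be put on the chains $(l,0)$. Choose a vertex that maximizes $\sum t_\Gamma|\Gamma|$.
The polytope is cut out of an orthant by $2k$ equations, so this vertex has at most $2k$ nonzero
coordinates. The last equality in the lemma follows from \eqref{chord} with $d=k$.

It remains to bound $\sum c_l$. We may assume $c\ne0$. Let $d$ be the least index with $c_d>0$. We
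claim that every chain $\Gamma$ with $t_\Gamma>0$ and top greater than $d$ contains $d$. Otherwise
$l_i>d>l_{i+1}$ for some $i$. Let $\Gamma'$ be obtained by inserting $d$. The vector
$c^{\Gamma'}-c^\Gamma$ has the entry $d-l_{i+1}>0$ at $l_i$, the entry $l_i-d>0$ at $l_{i+1}$ (if
$l_{i+1}>0$), a negative entry at $d$, and no other nonzero entry. Since $c_d>0$, we can move a small
weight from $\Gamma$ to $\Gamma'$ without leaving the polytope. This contradicts maximality.

Hence \eqref{chord} applies at $d$ to every chain of positive weight. As $c_l=0$ for $l<d$,
\[
d\sum_lc_l=\sum_lc_l\min\{l,d\}=\sum_la_l\,\varphi_l(d)\le jd. \qedhere
\]
\end{proof}

\section{The border rank algorithm for $T_X$}\label{algorithm}

We first show that, under condition \eqref{cond}, a sum of half rows and Hankel blocks costs one
multiplication per entry of the product, up to an error depending only on $k$.

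\begin{proposition}\label{core}
Let $k\ge1$, and let the nonnegative integers $a_1,\dots,a_k,j$ satisfy \eqref{cond}. For distinct
$\lambda_1,\dots,\lambda_j\in\BC$,
\[
\ur\Big(\bigoplus_{i=1}^jZ(y(\lambda_i,\cdot))\oplus\bigoplus_{l=1}^kH_l(y)^{\oplus a_l}\Big)
\le2j+2\sum_ll\,a_l+27k^3 .
\]
\end{proposition}

\begin{proof}
Fix $\epsilon\ne0$ and let $\ell_\tau$ be the family \eqref{family}.

\emph{Step 1: rounding.} Take $t_\Gamma$ and $c$ from Lemma \ref{lp}. Make a list of chains in which
each $\Gamma$ with $t_\Gamma>0$ occurs $\lfloor t_\Gamma\rfloor+1$ times. If $a_l>0$, at least
$a_l+1$ members of the list have top $l$. Let $c'$ be the sum of the vectors $c^\Gamma$ over the
list. Then $\sum_l|c_l'-c_l|\le2k\cdot3k$. Put
\[
n_l=(c'_l)_++k+2\qquad(1\le l\le k).
\]
Since $c_l\ge0$, we have $n_l\le c_l+e_l$, where $e_l=|c'_l-c_l|+k+2$ and
$\sum_le_l\le7k^2+2k\le9k^2$.

\emph{Step 2: the multiplications.} Choose a set $\Lambda\subset\BC$ of $\max\{j,\sum_ln_l\}$
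numbers that contains the $\lambda_i$. For each $l\ge1$ assign the size $l(\tau)=l$ to $n_l$
elements $\tau\in\Lambda$, and assign the size $0$ to any that remain. Let
\[
S=\bigoplus_{\tau\in\Lambda}\big(Z(\ell_\tau)\oplus L_{l(\tau)}(\ell_\tau)\big).
\]
By Lemmas \ref{oneline} and \ref{lp},
\begin{equation}\label{cost}
\ur(S)\le2|\Lambda|+\sum_ll\,n_l\le2j+2\sum_ll\,a_l+9k^2(k+2),
\end{equation}
and $9k^2(k+2)\le27k^3$. The remaining steps only degenerate $S$ and pass to limits.

\emph{Step 3: from pencils to Hankel blocks.} Give each member of the list its own number $s$.
Choose these so that all the numbers $\pm s$ are distinct, and differ from $1$ and from $s(\tau)$
for every $\tau\in\Lambda$. For a member $\Gamma$ with number $s$ we shall apply Proposition
\ref{chainmove} to $y^{(s)}$. It consumes $l_1+2\le k+1$ pencils, and it produces at most $k$
pencils of any one size. By property (b), we may choose all of them on lines $\ell_\tau$ with
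$s(\tau)=\pm s$, using distinct $\tau$ for pencils of the same size. Fix such choices. The pencils
of a given size that occur in $S$ or are produced by members of the list then have pairwise
distinct parameters $\tau$.

Treat the sizes $l=k,k-1,\dots,1$ in this order. Let $i_l$ and $o_l$ be the numbers of pencils of
size $l$ consumed and produced by the whole list, so that $c'_l=i_l-o_l$. Pencils of size $l$ are
produced only by chains with larger top. So when size $l$ is reached, we hold
\[
n_l+o_l\ge i_l+k+2
\]
pencils of that size, with distinct parameters. By property (a) and Lemma \ref{interp}, their sum
degenerates to the sum of the $i_l$ pencils required by the members with top $l$. Apply Proposition
\ref{chainmove} to each of these members, and pass to size $l-1$.

At the end we hold all the blocks $Z(\ell_\tau)$, $\tau\in\Lambda$, and one block
$H_{l_0}(y^{(s)})$ for each member of the list.

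\emph{Step 4: returning to the original quadric.} If $a_l>0$, we hold at least $a_l+1$ blocks
$H_l(y^{(s)})$ with distinct $s$. The matrix $H_l(y^{(s)})$ has degree one in $s$. Lemma
\ref{interp}, with $D=1$ and all $\sigma_i=1$, turns these blocks into $H_l(y)^{\oplus a_l}$.
Discarding the surplus summands, we obtain
\[
S\ \degen\ \bigoplus_{i=1}^jZ(\ell_{\lambda_i})\oplus\bigoplus_{l=1}^kH_l(y)^{\oplus a_l}.
\]
The bound \eqref{cost} does not depend on $\epsilon$. Let $\epsilon\to0$ and use property (c).
\end{proof}

For an arbitrary $X$, we break the largest Hankel blocks into half rows until \eqref{cond} holds.

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Proposition \ref{lower}. The last assertion of the theorem follows from the
inequalities, because $\rho(X^{\oplus N})=N\rho(X)$ and $k(X^{\oplus N})=k(X)$.

For the upper bound, write $X$ as in \eqref{kron} and put $\rho=\rho(X)$. If $2\dim X\le\rho$,
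Lemma \ref{square} gives $\ur(T_X)\le\max\{2m,2\dim X\}\le\rho$. So assume $2\dim X>\rho$. Then
$\dim X>m$ and $k(X)\ge1$. Set
\[
\kappa=\min\{k(X),\lfloor m^{1/4}\rfloor\},\qquad E=\min\{k(X)^3,m^{3/4}\}\ge1 .
\]
Then $\kappa^3\le E$. Also, at most $E$ of the $k_i$ exceed $\kappa$: if any does, then $E=m^{3/4}$,
and each such $k_i$ is greater than $m^{1/4}$.

For $0\le u\le a$ let $X'=X_0\oplus\cH_{k_1}\oplus\cdots\oplus\cH_{k_u}$. Let $m'$ be its number of
rows, $j$ its dimension, and $e=j-m'$. The integer $e$ is at most $0$ for $u=0$, and it increases by
one with $u$. Take the least $u$ such that
\[
2m+2e\ge\rho\qquad\text{and}\qquad k_i\le\kappa\ \text{ for all }i>u .
\]
It exists because $u=a$ qualifies. The first condition gives $e\ge0$. By minimality, either $u=0$,
in which case $e=0$; or $2m+2e<\rho+2$; or $k_u>\kappa$, in which case $e\le u\le E$. In every case
\begin{equation}\label{excess}
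2m+2e\le\rho+2E .
\end{equation}
If $u=a$, Lemma \ref{square} gives $\ur(T_X)\le2j=2m+2e$ and we are done.

Otherwise put $k=k_{u+1}\le\kappa$, and let $1\le d\le k$. By \eqref{delta} we have
$\delta_d(X')=dj$. Additivity of $\delta_d$ and \eqref{phi} give
\begin{align*}
\sum_{i>u}\varphi_{k_i}(d)+d(d+2)j-d(d+3)m'&=(d+2)\delta_d(X)-d(d+3)m\\
&=\frac{d(d+3)}2\big(\rho_d(X)-2m\big)\ \le\ d(d+3)e .
\end{align*}
Since $m'+e=j$, this says $\sum_{i>u}\varphi_{k_i}(d)\le jd$. So \eqref{cond} holds, with $a_l$ the
number of $i>u$ such that $k_i=l$. The space $X'$ has dimension $j$ and at most $j$ rows.
Proposition \ref{core} and Lemma \ref{square} therefore yield
\[
\ur(T_X)\le2j+2(m-m')+27k^3=2m+2e+27k^3 .
\]
By \eqref{excess}, this is at most $\rho+29E$.
\end{proof}

\section{Remarks on the error term}\label{remarks}

The error term in Theorem \ref{main} cannot be deleted. For the full space we have $\rho=3m$, while
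$\ur(M_{\langle2,2,2\rangle})=7$ \cite{La} and $\ur(M_{\langle3,2,2\rangle})=10$ \cite{CHL}. We have
not optimized the constant $29$, so the upper bound is of interest only for large $m$. Nor have we
tried to keep the order of the algorithms small. We do not know whether $\ur(T_X)-\rho(X)$ is
bounded by an absolute constant.

The lower bound holds for symmetric $y$ and the upper bound for arbitrary $y$. Consequently, for
every concise $X$, requiring the $2\times2$ factor to be symmetric saves at most
$29\min\{k(X)^3,m^{3/4}\}$ multiplications. The same quantity bounds what any other lower bound
method can add to $\rho(X)$.

\end{document}
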